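# Real Data Does Not Always Prevent Collapse: The Limit of Self-Consuming Generative Models Curated by One Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly retrained on a mixture of real data and synthetic samples that users have picked out of $K$ candidates. For finite $K$, existing convergence guarantees for this loop require a synthetic fraction below $1/K$. We determine its long-run behavior at every synthetic fraction below one, assuming exact likelihood training and curators who share one reward up to i.i.d. additive noise with a continuous full-support law. The model converges in total variation on every set of rewards bounded away from the supremum, but a fixed share of its mass can escape to the highest rewards. For rewards unbounded above, this partial collapse occurs exactly when the synthetic fraction exceeds $1/K$. For Bradley–Terry–Luce curation with rewards bounded above, we prove that there is a single collapse threshold, possibly infinite, and locate it within a factor of four. For pairwise comparisons we compute the threshold and the limit exactly. For bounded rewards whose supremum is approached by real data, we also find an explicit objective that the Luce loop maximizes. The main tool is a contraction inequality for curation, which gives geometric rates when the limit density is bounded by a multiple of the real one.

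## 1 Introduction

Synthetic content usually reaches the Web after someone has chosen it among several alternatives. Ferbach et al. (2024) modeled this by a discrete $K$-choice rule and asked which distribution is learned when such content is fed back into training. They answered the question for purely synthetic data: the model concentrates on the highest rewards.

Actual training sets also contain real data. With $\lambda$ curated samples per real sample, Ferbach et al. showed that the expected exponential reward improves. They also showed that the Kullback–Leibler (KL) divergence to the reference distribution stays bounded if $\lambda<1/(K-1)$. Zhao et al. (2025) proved convergence in the same range, and treated $K=\infty$ separately. For an interface that shows four images, the finite-$K$ theory therefore stops when a quarter of the data is synthetic.

Beyond that point, these results do not say whether the loop converges, whether real data still prevents collapse, or what is being optimized. We answer these questions for one shared reward and an unrestricted model class.

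**Main contributions.**

- We prove a contraction inequality for curation whose constant depends on only one of the two models being compared (Lemma 2.2).
- We identify the limit for every finite $K$, mixing weight, reward and initial model (Theorem 2.3). It consists of a reweighting of the real data and a possibly positive mass at the top reward. We add geometric rates when the reweighting is bounded by the criterion of Theorem 2.4, and a finite-sample guarantee for models that stay within the reward range of the real data (Corollary 2.5).
- We show that collapse sets in at a single threshold, both for rewards unbounded above and for Luce's rule (Theorem 2.6). Above it, the KL divergence to the real data tends to infinity.
- For Luce's rule with bounded rewards and no initial rewards above those of the real data, we exhibit an objective that the loop increases to its global supremum (Theorem 2.7).
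- For pairwise Bradley–Terry curation with rewards bounded above, we express the limit in closed form through Chandrasekhar's $H$-function (Theorem 2.8).

## 2 Iterative retraining with real and curated data

**Notation and conventions.** Models are probability measures on a measurable space $\mathcal X$, and $r:\mathcal X\to\mathbb R$ is a measurable reward. The reference (real data) distribution is $\nu$. We fix an integer $K\ge2$ and $\lambda\in(0,\infty)$, and write
$$\alpha=\frac1{1+\lambda},\qquad \beta=\frac\lambda{1+\lambda}$$
for the real and synthetic fractions. The total variation distance is $\|p-p'\|=\sup_E|p(E)-p'(E)|$. A signed measure $\mu$ has positive part $\mu_+$ and variation $|\mu|$.

Let $r_\nu$ be the essential supremum of $r$ under $\nu$. Let $r_*\in[r_\nu,\infty]$ be its essential supremum under $\nu+p_0$, where $p_0$ is the initial model. We discard the null set $\{r>r_*\}$, so that $r\le r_*$ on $\mathcal X$. If $p_0\ll\nu$, then $r_*=r_\nu$.

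**Discrete $K$-choice model.** A user sees $x_1,\dots,x_K$ drawn independently from $p$ and keeps the one that maximizes $r(x_i)+\xi_i$. The $\xi_i$ are i.i.d., and their distribution function $G$ is continuous and strictly increasing on $\mathbb R$.

Gumbel noise gives *Luce's rule*, which keeps $x_i$ with probability $e^{r(x_i)}/\sum_je^{r(x_j)}$. This is the model of Ferbach et al. Thurstone's model and the stationary rater noise of Zhao et al. are also covered.

The curated sample has law $Cp=H_p(r)\,p$, where
$$H_p(s)=K\int F_p(s+e)^{K-1}\,G(de),\qquad F_p(u)=\int G(u-r(x))\,p(dx).$$
Thus $H_p(s)/K$ is the probability that a candidate of reward $s$ beats $K-1$ samples from $p$.

**Self-consuming loop.** Exact likelihood training returns the training distribution, so
$$p_{t+1}=Tp_t,\qquad Tp:=\alpha\nu+\beta\,Cp. \tag{1}$$

### 2.1 Convergence at every mixing weight

To keep track of escaping mass, we add to $\mathcal X$ an ideal sample $\star$ of reward $r_*$. If $r_*=\infty$, then $\star$ beats every point of $\mathcal X$. In that case we set $G(-\infty)=0$ and $H_p(r_*)=\sum_{j=0}^{K-1}(1-p(\star))^j$, so that $Cp=H_p(r)p$ still holds.

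The candidate limit is obtained by starting the loop at $\star$.

> **Lemma 2.1.** Let $U_t=T^t\delta_\star$. The restrictions of $U_t$ to $\mathcal X$ increase to a measure $q$, and $p_t\ge U_t$ on $\mathcal X$ for every trajectory of (1). Put
> $$m=1-q(\mathcal X),\qquad Q=q+m\delta_\star,\qquad \kappa=\beta H_Q(r_*).$$
> Then $TQ=Q$, $q\ll\nu$, and
> $$\frac{dq}{d\nu}=\frac{\alpha}{1-\beta H_Q(r)},\qquad \kappa\le1-\alpha\,\nu(r=r_*),\qquad (1-\kappa)\,m=0. \tag{2}$$

The generic Lipschitz constant of $C$ is $K$, which leads to the restriction $\beta K<1$ in earlier work. The next lemma improves on it. A superscript $y$ indicates that the reward is truncated to $r\wedge y$.

> **Lemma 2.2 (Curation inequality).** Let $y\in\mathbb R$, and let $p,P$ be probability measures on $\mathcal X$.
>
> (a) $(Cp-C^yP)_+(r<y)\le H^y_P(y)\,(p-P)_+(r<y)$.
>
> (b) If $r\le y$ on $\mathcal X$, then
> $$\|Cp-CP\|\le H_P(y)\|p-P\|,\qquad D_{\rm KL}(CP\|Cp)\le H_P(y)\,D_{\rm KL}(P\|p).$$

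**Discussion.** The constant involves $P$ only, however far away $p$ is. At equilibrium it is at most $1/\beta$, since otherwise the best samples would multiply without bound. Hence the loop never expands the distance to its equilibrium.

> **Theorem 2.3.** For every initial model and every $y<r_*$,
> $$|p_t-q|(r<y)\xrightarrow{t\to\infty}0 .$$
> If $m=0$, then $\|p_t-q\|\to0$. If $m>0$, then
> $$\lim_{y\uparrow r_*}\lim_{t\to\infty}p_t(r\ge y)=m\qquad\text{and}\qquad D_{\rm KL}(p_t\|\nu)\to\infty .$$
> When $r_*=r_\nu$, the convergence to $q$ is uniform over all initial models on $\mathcal X$.

The limit remembers the initial model only through $r_*$. We say that the loop *partially collapses* when $m>0$. A share $m$ of the output then moves into a region whose real-data probability tends to zero.

> **Theorem 2.4.** Suppose $\kappa<1$. Every sequence of models on $\mathcal X$ with $\|p_{t+1}-Tp_t\|\le\varepsilon$ for all $t$ satisfies
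> $$\|p_t-q\|\le\kappa^t+\frac{\varepsilon}{1-\kappa}.$$
> For exact retraining and $t\ge1$, $\;D_{\rm KL}(q\|p_t)\le\kappa^{t-1}\log\frac1{1-\kappa}$.

By (2), this applies at *every* $\lambda$ as soon as real data gives positive mass to the top reward. Examples are finite sample spaces on which $\nu$ has full support, and clipped rewards whose cap is reached with positive $\nu$-probability.

The description of the limit also survives sampling error, in both phases. Let $d(p,p')=\sup_a|p(r\le a)-p'(r\le a)|$.

> **Corollary 2.5.** Suppose $r_*=r_\nu$. For all $y<r_*$ and $\delta>0$ there are $\varepsilon>0$ and $t_0$ with the following property. Every random sequence of models on $\mathcal X$ with $\mathbb E\,d(p_{t+1},Tp_t)\le\varepsilon$ for all $t$ satisfies
> $$\sup_{t\ge t_0}\ \mathbb E\sup_{a<y}|p_t(r\le a)-q(r\le a)|\le\delta .$$

Consider a training set of $n$ real samples, fixed or fresh, and $\lambda n$ curated samples. By the Dvoretzky–Kiefer–Wolfowitz inequality, its expected $d$-distance to $Tp_t$ is $O(n^{-1/2})$ in any dimension. For large $n$, the hypothesis therefore only asks the learner to stay on $\mathcal X$ and reproduce the reward histogram of its training set.

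### 2.2 The collapse threshold

> **Theorem 2.6.**
>
> (a) If $\lambda\le1/(K-1)$, then $m=0$. If $r_*=\infty$, then $1-m$ is the smallest root in $[0,1]$ of $z=\alpha+\beta z^K$, so $m>0$ exactly when $\lambda>1/(K-1)$.
>
> (b) Assume Luce's rule and $r_*<\infty$. Define
> $$I=\mathbb E_\nu\Big[\frac1{e^{r_*-r}-1}\Big]\in(0,\infty],\qquad \lambda_0=\max\Big\{I,\frac1{K-1}\Big\}.$$
> The function $\lambda\mapsto(1+\lambda)m$ is nondecreasing. Hence there is $\lambda_c\in(0,\infty]$ such that $m=0$ for $\lambda<\lambda_c$ and $m>0$ for $\lambda>\lambda_c$. It satisfies
> $$\lambda_0\le\lambda_c\le\frac{2+KI}{K-1}\le4\lambda_0 .$$
> Moreover, $\kappa<1$ whenever $\lambda\le\lambda_0$. If $\ell:=\lambda(K-1)>1$, then
> $$m\ge\beta\Big(1-\frac1\ell-\frac{KI}{\ell-1}\Big). \tag{3}$$

**Discussion.** In the setting of (b), real data prevents collapse at every mixing weight if and only if $I=\infty$. This means that it already contains enough nearly optimal samples. Otherwise the collapsed share tends to one as $\lambda\to\infty$. Together with Theorem 2.3, the result also shows that no reward-independent KL bound like that of Ferbach et al. can hold for any $\lambda>1/(K-1)$.

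The existence of a single threshold is not automatic, because more curation also strengthens the competitors of the best samples. Our proof uses a symmetry of the linearized loop that holds under Luce's rule.

### 2.3 What the loop optimizes

Write $f_p$ for the density of the part of $p$ that is absolutely continuous with respect to $\nu$.

> **Theorem 2.7.**
>
> (a) The measure $Q$ maximizes $p\mapsto\lambda\,\mathbb E_p[H_Q(r)]-D_{\rm KL}(\nu\|p)$ over probability measures on $\mathcal X\cup\{\star\}$.
>
> (b) Assume Luce's rule, a bounded reward, and $r_*=r_\nu$. Define
> $$J(p)=\alpha\,\mathbb E_\nu\big[e^{-r}\log f_p\big]-\mathbb E_p\big[e^{-r}\big]+\beta\,\mathbb E_{x_1,\dots,x_K\sim p}\Big[\frac1{\sum_ie^{r(x_i)}}\Big].$$
> Along every trajectory, $J(p_t)$ is nondecreasing and converges to $J(Q)=\sup_pJ(p)$, where the supremum is over all models on $\mathcal X$. If $m=0$, then $q$ is the unique maximizer.

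**Connection with RLHF.** Reinforcement learning from human feedback (RLHF) maximizes a reward penalized by $D_{\rm KL}(p\|\nu)$. By (a), the limit of the loop maximizes a win rate against itself, penalized by the *opposite* divergence $D_{\rm KL}(\nu\|p)$. That penalty forces the model to cover the real data, but charges only a finite price for moving a fixed share of mass off it. This is why the loop can partially collapse.

### 2.4 Exact solution for pairwise comparisons

Assume Luce's rule, $K=2$ and $r_*<\infty$. Put $w=e^{r-r_*}\in(0,1]$, and let $V$ have the law of $w$ under $\nu$. Define $c=4\alpha\beta$, $M=\mathbb E[1/(1-V^2)]\in(1,\infty]$, and
$$h(w)=\exp\Big\{-\frac1\pi\int_0^{\pi/2}\log\Big(1-c\,\mathbb E\Big[\frac{w^2}{w^2+V^2\tan^2\theta}\Big]\Big)\,d\theta\Big\}.$$

> **Theorem 2.8.** If $\lambda\le1$, then $m=0$ and $dq/d\nu=\alpha h(w)$. If $\lambda>1$, then
> $$\frac{dq}{d\nu}=\alpha\,h(w)\,\frac{z_0+w}{z_0-w},$$
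> where one of the following holds.
>
> - If $cM>1$, then $z_0$ is the unique root in $(1,\infty)$ of $c\,\mathbb E[z^2/(z^2-V^2)]=1$. In this case $\kappa<1$ and $m=0$.
> - If $cM\le1$, then $z_0=1$ and $m=(1-cM)\,h(1)/\beta$.
>
> In particular, $\lambda_c=(\sqrt M+\sqrt{M-1})^2$.

The function $h$ is Chandrasekhar's $H$-function from radiative transfer, with albedo $c$. It is unchanged when the real and synthetic fractions are exchanged.

## 3 Related work

**Iterative retraining and curation.** Shumailov et al. (2024) and Alemohammad et al. (2024) documented collapse under self-consumption. Bertrand et al. (2024) proved local stability when enough real data is kept. Recursion (1) is due to Ferbach et al. (2024). Zhao et al. (2025) prove that it contracts when $\alpha>1-1/K$, and obtain convergence for $K=\infty$ under further assumptions. Wei et al. (2026) study evolving preferences, and their convergence result with reference data also requires a small synthetic weight. Falahati et al. (2026) consider several rewards, which we do not.

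**Selection and mutation.** For $K=\infty$ under Luce's rule, (1) is the house-of-cards model of Kingman (1978), with real data playing the role of mutation. Partial collapse is then Kingman's condensation, which occurs for $\lambda>I$; see also Dereich and Mörters (2013). Yuan (2017) extended Kingman's convergence theorem to frequency-dependent fitness on a bounded interval, under monotonicity hypotheses.

The order in Lemma 2.1, the iteration from the top and the use of truncation come from that line of work. For bounded rewards, qualitative convergence of the reward law is a statement of the same kind, and may well be deducible from Yuan's theorem. Our additions are the curation inequality, the rates and error bounds, unbounded rewards, and the finite-$K$ threshold, objective and closed form.

**Other tools.** The stopping rule in the proof of Lemma 2.2(b) resembles that of A\* sampling (Maddison et al., 2014). The ascent argument for $J$ follows the pattern of Baum and Eagon (1967). The factorization behind Theorem 2.8 is classical for the $H$-equation (Chandrasekhar, 1960). Theorem 2.7(a) describes a regularized equilibrium of a $K$-player game of the kind studied by Cai and Zheng (2026), with a regularizer familiar from mutation-driven learning (Abe et al., 2022).

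## 4 A worked example

Take $\nu=p_0=\mathcal N(0,\mathrm{Id}_d)$, $r(x)=-|x|^2/2$ and Luce's rule. Since $\mathbb E_\nu e^{jr}=(1+j)^{-d/2}$,
$$I=\sum_{j\ge2}j^{-d/2}.$$

**Low dimension.** For $d\le2$ we have $I=\infty$, so the loop converges geometrically at every mixing weight. Planar experiments with this reward cannot reveal the transition.

**Dimension three and above.** Here $I=\zeta(d/2)-1$ is finite. For $\lambda>\lambda_c$, the model converges weakly to $q+m\delta_0$ with $m>0$.

**Four candidates.** For $d=20$ and $K=4$ we have $I<10^{-3}$. Convergence is geometric when at most 25% of the data is synthetic. By (3), partial collapse occurs from 27% on. At 50%, the atom carries at least 33% of the mass, although half of every training set is real.

## 5 Conclusion and open questions

Under one shared reward, the loop with real and curated data has a well-defined limit at every mixing weight. Real data keeps the model from forgetting any region, since $p_t\ge\alpha\nu$ for $t\ge1$. It does not always keep the model from spending a fixed share of its output on a vanishing set.

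Several questions remain. We give no explicit rate when $\kappa=1$. For $K\ge3$, we do not know whether $\kappa<1$ throughout $\lambda_0<\lambda<\lambda_c$. For rewards bounded above, uniqueness of the threshold is proved only under Luce's rule. Limited model capacity is covered only through the error bounds of Theorem 2.4 and Corollary 2.5.

## 6 Broader impacts

Partial collapse amplifies whatever the curators' reward favors most, including its biases. Within our model, the threshold can be bounded from the reward distribution of real data and the top reward. The model is idealized, so these bounds are not a safety guarantee for deployed systems.

## Appendix A. Proofs

We use three elementary facts.

1. The function $H_p$ is nondecreasing and bounded by $K$. The family $(H_p)_p$ is uniformly equicontinuous on $\mathbb R$, because $G$ is uniformly continuous.
2. For finite $s$, $|H_p(s)-H_{p'}(s)|\le K(K-1)\sup|F_p-F_{p'}|$.
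3. Since the winner is a randomized function of $K$ independent samples,
$$\|Cp-Cp'\|\le K\|p-p'\|,\qquad D_{\rm KL}(Cp\|Cp')\le K\,D_{\rm KL}(p\|p'). \tag{4}$$

### A.1 Proof of Lemma 2.1

The proof uses only that $r\le r_*$ on $\mathcal X$. For probability measures on $\mathcal X\cup\{\star\}$, write $p\preceq p'$ if $p\le p'$ as measures on $\mathcal X$. In that case
$$F_{p'}(u)-F_p(u)=\int_{\mathcal X}\big[G(u-r)-G(u-r_*)\big]\,d(p'-p)\ge0. \tag{5}$$
So $H_p\le H_{p'}$, and therefore $Tp\preceq Tp'$.

Since $\delta_\star$ is the least element, $U_t\preceq U_{t+1}$ and $U_t\preceq p_t$. The restrictions of $U_t$ to $\mathcal X$ are absolutely continuous with respect to $\nu$, so their limit $q$ is too. Also $\|U_t-Q\|=U_t(\star)-m\to0$, and (4) gives $TQ=Q$.

The sequence $U_t(\star)$ is positive and nonincreasing, and $U_{t+1}(\star)=\beta H_{U_t}(r_*)U_t(\star)$. Hence $\beta H_{U_t}(r_*)\le1$, and in the limit $\kappa\le1$.

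The fixed-point equation reads
$$(1-\beta H_Q(r))\,Q=\alpha\nu. \tag{6}$$
On $\mathcal X$ it gives the density of $q$. At $\star$ it gives $(1-\kappa)m=0$. On $\mathcal X\cap\{r=r_*\}$ it gives $1-\kappa\ge\alpha\nu(r=r_*)$. ∎

### A.2 Proof of Lemma 2.2

**Total variation.** Let $B=\{r<y\}$ in case (a), and $B=\mathcal X$ in case (b). Draw independent pairs $(Y_i,Z_i)$, $i\le K$, from a maximal coupling of $p$ and $P$. Each pair is either a common draw from $p\wedge P$, or a draw from the two residual measures.

Call $i$ *bad* if its pair is residual and $Y_i\in B$. This has probability $(p-P)_+(B)$.

Run two curations with the same noise and with utilities
$$a_i=r(Y_i)+\xi_i,\qquad b_i=(r(Z_i)\wedge y)+\xi_i .$$
Ties within either run, and between noises, have probability zero. If $i$ is not bad, then either $Y_i=Z_i$ or $r(Y_i)\ge y$, so $a_i\ge b_i$.

Call $i$ *pivotal* if $y+\xi_i\ge b_l$ for all $l\ne i$. This event has probability $H^y_P(y)/K$ and is independent of the pair $(Y_i,Z_i)$. So the probability that some index is both bad and pivotal is at most
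$$\eta:=H_P^y(y)\,(p-P)_+(B).$$

Suppose no such index exists, and that the winner $j$ of the first run has $Y_j\in B$. We show that both runs return the same sample.

Assume that $j$ is bad, and let $i$ be the bad index with the largest noise. For every $l$ that is not bad,
$$y+\xi_i\ge y+\xi_j\ge a_j\ge a_l\ge b_l .$$
For every bad $l$, we have $y+\xi_i\ge y+\xi_l\ge b_l$. So $i$ is pivotal, which is a contradiction.

Thus $j$ is not bad, which forces $Y_j=Z_j$ and $a_j=b_j$. Then $b_j>a_l\ge b_l$ for every other $l$ that is not bad. The winner of the second run is pivotal, hence not bad, so it is $j$.

We conclude that $Cp(E)\le C^yP(E)+\eta$ for all measurable $E\subset B$. This proves (a) and the first part of (b).

**KL divergence.** Assume $r\le y$. Reveal all the noises, and relabel the candidates in decreasing order of noise. Whether $i$ is pivotal then depends only on the noises and on the candidates before $i$. If $i$ is not pivotal, no later index is.

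Reveal the candidates one at a time, and stop before the first index that is not pivotal. Exactly the pivotal candidates are revealed, and the winner is among them. When the candidates are drawn from $P$, their expected number is $H_P(y)$.

By the chain rule, the KL divergence between the transcripts of this procedure under $P$ and under $p$ equals $H_P(y)D_{\rm KL}(P\|p)$. The winner is a function of the transcript, so the data-processing inequality concludes. ∎

### A.3 Proof of Theorem 2.3

By Lemma 2.1, uniformly in $p_0$,
$$(q-p_t)_+(\mathcal X)\le U_t(\star)-m\to0. \tag{7}$$
If $m=0$, this is convergence in total variation. From now on let $m>0$. Then $\kappa=1$ and $\nu(r=r_*)=0$.

**Case 1: $r_*=r_\nu$.** For $y<r_*$, apply Lemma 2.1 to the reward $r\wedge y$ with top value $y$. Since $\nu(r\ge y)>0$, we obtain a probability measure $q^y$ on $\mathcal X$ with
$$T^yq^y=q^y,\qquad \kappa_y:=\beta H^y_{q^y}(y)\le1-\alpha\nu(r\ge y)<1 .$$
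Iterating Lemma 2.2(a) gives, for every trajectory,
$$(p_t-q^y)_+(r<y)\le\kappa_y^t. \tag{8}$$

Together with (7), this shows that $q\le q^y$ on $\{r<y\}$. Now let $y<y'<r_*$, and apply (8) with the reward $r\wedge y'$ to the constant trajectory $q^{y'}$. This gives $q^{y'}\le q^y$ on $\{r<y\}$.

So as $y'\uparrow r_*$, the measures $q^{y'}$ decrease on each set $\{r<y\}$. Their limit is a sub-probability measure $q'\ge q$ on $\{r<r_*\}$. Put $m'=1-q'(\mathcal X)$ and $Q'=q'+m'\delta_\star$. For $y<y'$,
$$|F^{y'}_{q^{y'}}(u)-F_{Q'}(u)|\le2\,|q^{y'}-q'|(r<y)+G(u-y)-G(u-r_*).$$
Hence $F^{y'}_{q^{y'}}\to F_{Q'}$ pointwise, and uniformly if $r_*<\infty$. We claim that $q'=q$.

*If $r_*<\infty$,* then
$$\beta H_{Q'}(r_*)=\lim_{y'\uparrow r_*}\kappa_{y'}\le1=\beta H_Q(r_*).$$
If $q'\ne q$, then (5) and the strict monotonicity of $G$ give $F_{Q'}>F_Q$ everywhere. This contradicts the last display.

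*If $r_*=\infty$,* dominated convergence in the fixed-point equation gives $q'=\alpha\nu+\beta H_{Q'}(r)q'$ on $\mathcal X$. Taking total masses shows that $1-m'$ solves $z=\alpha+\beta z^K$. So does $1-m<1$. By strict convexity, the only roots in $[0,1]$ are $1-m$ and $1$, and $\beta K>1$.

If $m'=0$, then $F_{Q'}(u)\to1$ as $u\to\infty$. Fatou's lemma then gives $\kappa_{y'}\to\beta K>1$, which is impossible. So $m'=m$ and $q'=q$.

Finally, (7) and (8) give, for $y<y'<r_*$,
$$|p_t-q|(r<y)\le\big(U_t(\star)-m\big)+\kappa_{y'}^t+(q^{y'}-q)(r<y).$$
The right side does not depend on $p_0$. Let $t\to\infty$, and then $y'\uparrow r_*$.

**Case 2: $r_*>r_\nu$.** Let $A=\{r>r_\nu\}\subset\mathcal X$ and $g_t=p_t(A)>0$. On $A$ we have $p_{t+1}=\beta H_{p_t}(r)p_t$.

For $t\ge1$ we have $p_t\ge\alpha\nu$. Considering the event that all $K-1$ rivals come from this component gives, for $s<s'$,
$$H_{p_t}(s')-H_{p_t}(s)\ge\alpha^{K-1}\big(H_\nu(s')-H_\nu(s)\big)>0 .$$
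Since $H_{p_t}\le K$, the ratio $p_t(r_\nu<r\le s)/p_t(r\ge s')$ decays geometrically whenever $r_\nu<s<s'<r_*$. Thus $r\to r_*$ in probability under $p_t(\cdot\mid A)$.

We claim that, for some $c_0>0$,
$$g_{t+1}/g_t\ge1+c_0(m-g_t)_+^{K-1}-o(1). \tag{9}$$

*If $r_*<\infty$,* equicontinuity gives $g_{t+1}/g_t=\beta H_{p_t}(r_*)-o(1)$. The measure $p_t-U_t$ is nonnegative on $\mathcal X$, and gives mass $U_t(\star)-g_t\ge m-g_t$ to $\{r\le r_\nu\}$. By (5),
$$F_{p_t}(u)\ge F_{U_t}(u)+(m-g_t)_+\big[G(u-r_\nu)-G(u-r_*)\big].$$
Then (9) follows from $(a+b)^{K-1}\ge a^{K-1}+b^{K-1}$ and $\beta H_{U_t}(r_*)\to1$.

*If $r_*=\infty$,* condition on the event that some candidate lies in $A$. The first such candidate beats all candidates outside $A$ with probability $1-o(1)$. So
$$g_{t+1}/g_t=(1-o(1))\,\varphi(g_t),\qquad \varphi(g)=\beta\sum_{j=0}^{K-1}(1-g)^j .$$
We have $\varphi(m)=\kappa=1$, $\varphi'\le-\beta$ on $[0,1]$, and $g_t\le U_t(\star)=m+o(1)$. This gives (9).

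Fix $\delta>0$. For large $t$, (9) shows that $g_t$ grows geometrically while it is below $m-\delta$. Otherwise it is multiplied by at least $1-o(1)$ per step. Hence $\liminf g_t\ge m$. For $r_\nu<y<r_*$ it follows that $p_t(r<y)\le q(\mathcal X)+o(1)$. Combined with (7), this gives $|p_t-q|(r<y)\to0$.

**Conclusion.** In both cases $p_t(r\ge y)\to m+q(r\ge y)$. As $y\uparrow r_*$, both $q(r\ge y)$ and $\nu(r\ge y)$ tend to zero. The divergence of $D_{\rm KL}(p_t\|\nu)$ follows from
$$D_{\rm KL}(p_t\|\nu)\ge p_t(r\ge y)\log\frac1{\nu(r\ge y)}-\log2. \qquad∎$$

### A.4 Proofs of Theorem 2.4 and Corollary 2.5

**Theorem 2.4.** Since $\kappa<1$, we have $m=0$ and $Tq=q$. If $r_*<\infty$, use Lemma 2.2(b) with $P=q$ and $y=r_*$. If $r_*=\infty$, then $\kappa=\beta K$ and we use (4). With the joint convexity of the KL divergence, both cases give
$$\|Tp-q\|\le\kappa\|p-q\|,\qquad D_{\rm KL}(q\|Tp)\le\kappa\,D_{\rm KL}(q\|p).$$
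The total variation bound follows by iteration. For the KL bound, note that $dq/d\nu\le\alpha/(1-\kappa)$ and $p_1\ge\alpha\nu$, so $dq/dp_1\le1/(1-\kappa)$. ∎

**Corollary 2.5.** Fix all noises and all candidates but one. As a function of the remaining candidate's reward, the indicator that the winner has reward at most $a$ has at most two jumps. Replacing the candidates one at a time therefore gives $d(Tp,Tp')\le2K\,d(p,p')$.

By the uniformity in Theorem 2.3, choose $t_0$ such that $|T^{t_0}p-q|(r<y)\le\delta/2$ for all $p$. For $t\ge t_0$,
$$\mathbb E\,d(p_t,T^{t_0}p_{t-t_0})\le\varepsilon\sum_{j<t_0}(2K)^j .$$
This is at most $\delta/2$ when $\varepsilon$ is small enough. ∎

### A.5 Proof of Theorem 2.6

**(a)** The winner can be $\star$ only if some candidate is $\star$. So if $m>0$, then
$$m\le\beta\big(1-(1-m)^K\big)<\beta Km .$$
This gives $\beta K>1$, that is, $\lambda>1/(K-1)$.

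If $r_*=\infty$, then $z_t=U_t(\mathcal X)$ satisfies $z_0=0$ and $z_{t+1}=\alpha+\beta z_t^K$. It increases to the smallest root, which is less than one exactly when $\beta K>1$.

**(b)** Put $w=e^{r-r_*}\in(0,1]$, and regard $H_Q$ as a function of $w$. Let $W$ have the law of $w$ under $Q$. Let $S$ be a sum of $K-1$ copies of $W$, independent of each other and of $W$. Then $H_Q(w)=K\,\mathbb E[w/(w+S)]$ and $I=\mathbb E_\nu[w/(1-w)]$.

*Step 1: quantitative bounds.* By (6) and $\kappa\le1$,
$$\nu\ge\lambda\big(H_Q(1)-H_Q(w)\big)\,q=\lambda K(1-w)\,\mathbb E\Big[\frac{S}{(1+S)(w+S)}\Big]\,q,$$
with equality if $\kappa=1$. Suppose $\nu(w=1)=0$, which holds if $\kappa=1$ or if $I<\infty$. Multiply by $w/(1-w)$ and integrate to get
$$\frac I\lambda\ge R-mK\,\mathbb E\Big[\frac S{(1+S)^2}\Big],\qquad R:=K\,\mathbb E\Big[\frac{WS}{(1+S)(W+S)}\Big], \tag{10}$$
again with equality if $\kappa=1$.

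We have $R<K\,\mathbb E[W/(W+S)]=1$ and $H_Q(1)<K$. So $\kappa=1$ forces both $I<\lambda$ and $\beta K>1$. Hence $\kappa<1$ whenever $\lambda\le\lambda_0$.

Now let $I<\infty$ and $\ell>1$; when $I=\infty$, (3) is trivial. Put
$$\delta=\mathbb E\Big[\frac S{1+S}\Big]=1-\frac{\kappa}{\beta K}\ge\frac{\ell-1}{\lambda K}.$$
Concavity of $x(1-x)$ gives $K\,\mathbb E[S/(1+S)^2]\le K\delta(1-\delta)\le\delta/\beta$. By the Cauchy–Schwarz inequality and $W\le1$,
$$(\delta\,\mathbb EW)^2=\Big(\mathbb E\frac{WS}{1+S}\Big)^2\le\frac RK\,\mathbb E\Big[WS\,\frac{W+S}{1+S}\Big]\le\frac RK\,(K-1)(\mathbb EW)^2 .$$
So $R\ge K\delta^2/(K-1)$. Substituting in (10),
$$m\ge\beta\Big(\frac{K\delta}{K-1}-\frac I{\lambda\delta}\Big)\ge\beta\Big(\frac{\ell-1}\ell-\frac{KI}{\ell-1}\Big).$$
This is (3). Its right side is positive when $\ell\ge2+KI$.

It remains to prove that $m/\alpha$ is nondecreasing. By (a), it suffices to consider $\beta K>1$.

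*Step 2: finitely many rewards.* Suppose that $\nu$ gives masses $\nu_i>0$ to values $w_1<\dots<w_n=1$, which carry all its mass. Then $\kappa<1$, and we view $Q$ as a positive vector in $\mathbb R^n$. We show that $Q_n/\alpha$ is nondecreasing in $\beta$.

Extend $C$ to a homogeneous polynomial map of degree $K$ by
$$(Cp)_i=Kp_iw_i\int_0^\infty e^{-sw_i}L_p(s)^{K-1}ds,\qquad L_p(s)=\sum_jp_je^{-sw_j}.$$
It satisfies $\sum_i(Cp)_i=(\sum_ip_i)^K$. The Jacobian $A$ of $\beta C$ at $Q$ has column sums $\beta K$, and
$$A_{ij}=D_i\mathbf 1_{i=j}+Q_iw_ib_{ij},\qquad b_{ij}=\beta K(K-1)\int_0^\infty e^{-s(w_i+w_j)}L_Q(s)^{K-2}ds .$$
Here $D_i=\beta H_Q(w_i)$, so $D_n=\kappa$. The matrix $b$ is symmetric, and $b_{ij}\ge b_{in}\ge0$.

For $i,j<n$ put $B_{ij}=A_{ij}-A_{in}\ge0$. The column sums of $B$ are
$$A_{nn}-A_{nj}=\kappa+Q_n(b_{nn}-b_{nj})\le\kappa<1 .$$
For a vector $v$ with coordinate sum $\sigma$, and for $i<n$,
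$$(Av)_i=\sum_{j<n}B_{ij}v_j+\sigma A_{in}. \tag{11}$$
If $Av=v$, then $\sigma=0$ because $\beta K\ne1$, and (11) then gives $v=0$. So $N=(\mathrm{Id}-A)^{-1}$ exists.

Let $v$ be the last column of $N$. Its coordinate sum is $\sigma=1/(1-\beta K)<0$. By (11),
$$(v_i)_{i<n}=\sigma\sum_{k\ge0}B^k(A_{in})_{i<n}\le0 .$$
The last row of $(\mathrm{Id}-A)v=e_n$ then gives
$$(1-\kappa)v_n=1+Q_n\Big[\sum_{j<n}(b_{nj}-b_{nn})v_j+b_{nn}\sigma\Big]\le1 .$$
By (6), this says $N_{nn}\le Q_n/(\alpha\nu_n)$.

The matrix $A\operatorname{diag}(Q_iw_i)$ is symmetric, and hence so is $N\operatorname{diag}(Q_iw_i)$. Therefore $N_{ni}$ has the sign of $N_{in}$, which is nonpositive for $i<n$. It follows that
$$(N\nu)_n\le Q_n/\alpha. \tag{12}$$

By the implicit function theorem, the equation $p=\alpha\nu+\beta Cp$ has a smooth local branch of positive solutions through $Q$. Its total mass solves $z=\alpha+\beta z^K$, of which $1$ is a simple root, so the mass stays equal to one. By Theorem 2.4 the branch is $Q$ itself. Differentiating gives
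$$\frac{dQ}{d\beta}=N(CQ-\nu)=\frac{N(Q-\nu)}\beta .$$
Euler's identity gives $AQ=K(Q-\alpha\nu)$. This rearranges to $(K-1)(Q-\nu)=-(\beta K-1)\nu-(\mathrm{Id}-A)Q$. Using (12),
$$\frac{dQ_n}{d\beta}=-\frac{(\beta K-1)(N\nu)_n+Q_n}{(K-1)\beta}\ge-\frac{Q_n}\alpha .$$
Since $\alpha=1-\beta$, this is $\frac d{d\beta}(Q_n/\alpha)\ge0$.

*Step 3: general rewards.* If $\nu(r=r_*)>0$, then $m=0$ for all $\lambda$. Otherwise, delete the null set $\{r=r_*\}$ from $\mathcal X$. Consider the loop $T_\varepsilon$ on $\mathcal X\cup\{\star\}$ with reference $(1-\varepsilon)\nu+\varepsilon\delta_\star$. By Theorem 2.4 it has a unique fixed point $Q_\varepsilon$, which attracts every trajectory.

Choose finite-valued rewards $r_k\to r$ pointwise, with $r_k<r_*$ on $\mathcal X$ and $r_k(\star)=r_*$. Let $T_{\varepsilon,k}$ and $Q_{\varepsilon,k}$ be the corresponding maps and fixed points. Theorem 2.4, applied to the constant sequence $Q_\varepsilon$, and dominated convergence give
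$$\|Q_{\varepsilon,k}-Q_\varepsilon\|\le\frac{\|T_{\varepsilon,k}Q_\varepsilon-Q_\varepsilon\|}{\alpha\varepsilon}\xrightarrow{k\to\infty}0 .$$
By Step 2, $Q_\varepsilon(\star)/\alpha$ is therefore nondecreasing in $\beta$.

The map $T_\varepsilon$ preserves $\preceq$ and satisfies $T_\varepsilon p\preceq Tp$. Hence $T_\varepsilon^t\delta_\star\preceq Q_\varepsilon\preceq Q$, and
$$m\le Q_\varepsilon(\star)\le(T^t_\varepsilon\delta_\star)(\star)\xrightarrow{\varepsilon\to0}U_t(\star).$$
Letting $t\to\infty$ shows that $Q_\varepsilon(\star)\to m$ as $\varepsilon\to0$. So $m/\alpha$ is nondecreasing. ∎

### A.6 Proof of Theorem 2.7

**(a)** By (2), $1/f_Q=1+\lambda-\lambda H_Q(r)$ holds $\nu$-almost everywhere, and the right side is nonnegative everywhere. Using $\log x\le x-1$,
$$D_{\rm KL}(\nu\|Q)-D_{\rm KL}(\nu\|p)=\mathbb E_\nu\log\frac{f_p}{f_Q}\le\mathbb E_p[1+\lambda-\lambda H_Q(r)]-1 .$$
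The right side equals $\lambda\,\mathbb E_Q[H_Q(r)]-\lambda\,\mathbb E_p[H_Q(r)]$, because $\mathbb E_Q[H_Q(r)]=1$.

**(b)** Suppose $J(p)>-\infty$. Then $\nu\ll p$, so $\rho=d(Tp)/dp$ exists. It is at least $\beta H_p(r)$, which is bounded away from zero.

Let $\Psi(p)=\mathbb E[1/\sum_ie^{r(x_i)}]$, where the $x_i$ are drawn from $p$. The inequality $\prod_i\rho(x_i)\ge1+\sum_i\log\rho(x_i)$ gives
$$\Psi(Tp)-\Psi(p)\ge K\,\mathbb E\Big[\frac{\log\rho(x_1)}{\sum_ie^{r(x_i)}}\Big]=\int e^{-r}\log\rho\;d(Cp).$$
Since $f_{Tp}=\rho f_p$ and $\alpha\nu+\beta Cp=\rho p$,
$$J(Tp)-J(p)\ge\int e^{-r}\,(\rho\log\rho-\rho+1)\,dp\ge0 .$$
Equality requires $Tp=p$.

By Theorem 2.3, the law of the reward under $p_t$ converges weakly to its law under $Q$. So the last two terms of $J(p_t)$ converge. The same theorem shows that $f_{p_t}\to f_Q$ in $\nu$-probability. For $t\ge1$ we have $f_{p_t}\ge\alpha$ and $\mathbb E_\nu f_{p_t}\le1$, so the functions $\log f_{p_t}$ are uniformly integrable.

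Hence $J(p_0)\le\lim_tJ(p_t)=J(Q)$ for every $p_0$, and $J(Q)$ is the supremum. A maximizer is a fixed point of $T$, so it equals $q$ when $m=0$. ∎

### A.7 Proof of Theorem 2.8

Let $W,W'$ be independent with the law of $w$ under $Q$. For $z\in\mathbb C\setminus[-1,0]$ define
$$\Phi(z)=1-2\beta\,\mathbb E\Big[\frac z{z+W}\Big]=1-2\beta+2\beta\,\mathbb E\Big[\frac W{z+W}\Big].$$
Then $\Phi(w)=1-\beta H_Q(w)$ on $(0,1]$, so $dq/d\nu=\alpha/\Phi(w)$. The function $\Phi$ extends continuously to the closed right half-plane, with $\Phi(0)=1$ and $\Phi(\infty)=1-2\beta$.

**Factorization.** We have the algebraic identity
$$\frac12\Big[\frac1{(z+u)(z-v)}+\frac1{(z+v)(z-u)}\Big]=\frac{u}{u+v}\,\frac1{z^2-u^2}+\frac{v}{u+v}\,\frac1{z^2-v^2}.$$
Evaluate it at $(W,W')$, and recall that $H_Q(u)=2\,\mathbb E[u/(u+W')]$. For $z\notin[-1,1]$, this and (6) give
$$\Phi(z)\Phi(-z)=1-4\beta\,\mathbb E\Big[\frac{z^2\,(1-\beta H_Q(W))}{z^2-W^2}\Big]=1-c\,\mathbb E\Big[\frac{z^2}{z^2-V^2}\Big]. \tag{13}$$
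In particular, $|\Phi(is)|^2=1-c\,\mathbb E[s^2/(s^2+V^2)]$ for real $s$. The substitution $s=w\cot\theta$ yields
$$\frac1\pi\int_{\mathbb R}\frac{w}{w^2+s^2}\log|\Phi(is)|\,ds=-\log h(w). \tag{14}$$

**Case $\lambda\le1$.** Here $\operatorname{Re}\Phi\ge0$ on the closed right half-plane. For $\delta>0$, the function $\log|\Phi+\delta|$ is therefore bounded and harmonic, and equals the Poisson integral of its boundary values. Let $\delta\downarrow0$. Monotone convergence and (14) give $\Phi(w)=1/h(w)$. Also $m=0$, by Theorem 2.6(a).

**Case $\lambda>1$.** Since $\operatorname{Im}\Phi(z)=-2\beta\,(\operatorname{Im}z)\,\mathbb E[W/|z+W|^2]$, all zeros of $\Phi$ are real. On $(0,\infty)$, $\Phi$ has a negative derivative and decreases from $1$ to $1-2\beta<0$. So it has exactly one zero $z_0$ in the closed right half-plane, and this zero is simple. Moreover $z_0\ge1$, because $\Phi(1)=1-\kappa\ge0$.

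The function $\Phi(z)(z_0+z)/(z_0-z)$ is continuous and nonzero on the closed half-plane, including at infinity. It is analytic inside, positive on $(0,\infty)$, and has the same modulus as $\Phi$ on the imaginary axis. The Poisson formula and (14) give
$$\Phi(z)=\frac{z_0-z}{(z_0+z)\,h(z)}\qquad(z>0). \tag{15}$$
This proves the formula for the density.

For real $z>1$ we have $\Phi(-z)\le1-2\beta<0$. So $z_0>1$ exactly when the right side of (13) vanishes somewhere on $(1,\infty)$. On that interval it increases strictly from $1-cM$ to $1-c>0$. Thus $z_0>1$ if and only if $cM>1$. In that case $\kappa<1$ and $m=0$.

If $cM\le1$, then $z_0=1$. Also $M<\infty$, so $\nu(w=1)=0$ and $Q(w=1)=m$. As $z\downarrow1$, (15) and dominated convergence give
$$\frac{\Phi(z)}{z-1}\to-\frac1{2h(1)},\qquad (z-1)\,\Phi(-z)\to-2\beta m .$$
By (13), $1-cM=\beta m/h(1)$.

Hence $m>0$ exactly when $\lambda>1$ and $4\lambda M<(1+\lambda)^2$, that is, when $\lambda>(\sqrt M+\sqrt{M-1})^2$. ∎
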